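\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,paralist,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\head}[1]{\smallskip\noindent{\bf\em #1}}
\newcommand{\done}{\hfill$\blacksquare$\par\smallskip}

\begin{document}

\title{A Short Proof of the Delay Scaling Laws of Cache Networks, with a Correction at Zipf Exponent One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jin et al.\ tabulated the delay of five static placement policies in a network of equal-size caches with Zipf-distributed requests. Their proof treats the policies separately and runs through eighteen cases. We give a short, self-contained proof. Under every policy, the delay of a cached content is governed by a power of its popularity rank. For Zipf exponent $\alpha>1$, a power of the rank again has a power-law tail, so a single integral handles all the popularity-based policies. The remaining entries need only first moments.

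We prove every bound in the table, read with an additive constant for the first hop, except two lower bounds at $\alpha=1$, which we show to be false. We replace these two by exact orders, assuming sampling with replacement in the case of proportional placement. The companion bounds for unequal cache sizes on regular trees of degree at least three follow in a few lines.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A request in a cache network travels toward a server and stops at the first node that holds the desired content. How far it travels depends on the route length, the cache size, the number of contents, the skew of their popularity, and the placement policy. The main theorem of Jin et al.\ \cite[Theorem~4.1]{jin} describes this dependence, for any topology, by a table of thirty scaling laws.

The proof in \cite{jin} is elementary but long. It has one derivation for each of five policies, and four of these are divided into eighteen cases according to the Zipf exponent. In eight cases a sum is split at an index that must be chosen to suit the case, and in five more a double integral is evaluated. We show that neither the choice of these indices nor the double integrals are needed.

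\subsection{Our Contribution}

\begin{compactenum}[\bf\em C1]
\item {\bf\em One argument for all policies.}
We bound the delay by the truncated mean of a random variable $ZI^\beta$, where $I$ is the rank of the requested content and $Z,\beta$ describe the policy. For $\alpha>1$, passing from $I$ to $I^\beta$ just divides the tail exponent by $\beta$. Hence the popularity-based policies, including the ideal one used for lower bounds, share a single calculation. For $\alpha\le1$ and for uniform placement, it suffices to compute means. This proves Theorem~\ref{thm:main}.

\smallskip
\item {\bf\em Corrections to the statement.}
Theorem~\ref{thm:main} differs from the printed theorem only where the latter is false. First, delay is at least one while some entries can tend to zero, so an entry $E$ must be read as $1+E$. Second, the lower bounds at $\alpha=1$ for proportional and ideal placement fail. Proposition~\ref{prop:exact} gives a counterexample and the true orders (for proportional placement, under sampling with replacement).
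\end{compactenum}

\smallskip
Section~\ref{sec:hetero} deduces the bounds of \cite{jin} for heterogeneous cache sizes on regular trees of degree at least three.

\section{Related Work}

The model, the policies and the scaling laws are due to Jin et al.\ \cite{jin}. We retain two steps of their argument, both reproved in Lemma~\ref{lem:reduce}: the bound on the delay of a single content, and the use of Jensen's inequality to average over distances. Their proof is the only earlier one known to us. A six-page paper with the same title appeared in 2017 \cite{jin17}. We have not seen its text, and our comparisons and corrections refer to the arXiv version.

Cohen and Shenker \cite{cohen} studied blind search in peer-to-peer networks. They showed that uniform and proportional replication have the same mean search size and that square-root replication is optimal; the first moments we use for these three policies are theirs. Ideal and random placement also correspond to guessing in order of likelihood \cite{massey} and to memoryless guessing (see \cite{kumar}). Gitzenis et al.\ \cite{gitzenis} derived Zipf scaling laws for wireless grids by partitioning the catalog and estimating harmonic sums.

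Replacing a sum over power-law frequencies by an integral of a tail function is standard in occupancy theory \cite{karlin,gnedin}. In particular, the exponent $1/\alpha$ for proportional placement is Karlin's exponent for the number of occupied boxes. What we add is the observation that one such integral covers all the popularity-based policies of \cite{jin} when $\alpha>1$. No result of these papers is assumed below.

\section{System Model and Problem Statement}

\subsection{Model}

\head{Requests and routing.}
There are $N$ contents ($|\mathcal C|$ in \cite{jin}), identified with their ranks. Write $H_a(x)=\sum_{1\le i\le x}i^{-a}$. For a fixed $\alpha>0$, the requested rank $I$ has the law
\[
\Prob(I=i)=p_i=Ki^{-\alpha},\qquad K=1/H_\alpha(N),
\]
independently of the route and of the cache contents. A route of distance $d\ge1$ has $d$ stops. The last stop is the server, which always has the content.

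\head{Caches and policies.}
Each cache has size $s$, where $1\le s\le N$. The caches are filled independently by sampling from
\[
q_i=i^{-\beta}/H_\beta(m),\qquad 1\le i\le m.
\]
With $\bar d\ge1$ denoting the average distance, the four random policies of \cite{jin} are:
\begin{compactitem}
\item URP (uniform): $\beta=0$, $m=N$.
\item PPP (proportional): $\beta=\alpha$, $m=N$.
\item TPP (tilted): $\beta=\alpha/2$, $m=N$.
\item TPP-C (tilted and cut): $\beta=\alpha/2$, $m=\min\{\lfloor s\bar d\rfloor,N\}$.
\end{compactitem}
A cache may make $s$ independent draws (\emph{with replacement}), or continue drawing until it has $s$ distinct contents (\emph{without replacement}). URP uses the second rule. For the other policies \cite{jin} does not specify how repeated draws are treated, and Theorem~\ref{thm:main} covers both rules. Under either, the probability $h_i$ that a cache holds content $i\le m$ satisfies
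\begin{equation}\label{eq:hit}
h_i\ge1-(1-q_i)^s .
\end{equation}

\subsection{Performance Metric}

The delay $D\in\{1,\dots,d\}$ is the index of the first stop holding the requested content. Its mean at distance $d$ is $\Delta(d)$, and $\Delta$ is the average of $\Delta(d)$ over the distribution of distances. For a random policy,
\begin{equation}\label{eq:xi}
\Delta(d)=\sum_{i=1}^Np_i\xi_i(d),\qquad \xi_i(d)=\sum_{l=0}^{d-1}(1-h_i)^l .
\end{equation}

Implied constants depend only on $\alpha$ unless stated otherwise. We write $\log x$ for $1+\ln x$, so that logarithmic factors never vanish. This affects the orders in Theorem~\ref{thm:main} only when $d=1$ or $N=1$, where the delay is exactly one.

\section{Homogeneous Per-node Cache Size}

\subsection{Approach and LBND policy}

The fifth policy, LBND, is an ideal benchmark. It lays out the contents along the route in order of rank, so that $D=\min\{d,\lceil I/s\rceil\}$.

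To treat all five policies together, define the \emph{search length}
\[
W=\begin{cases}ZI^\beta,&I\le m,\\ \infty,&I>m.\end{cases}
\]
For a random policy take $Z=H_\beta(m)$, so that $W=1/q_I$ when $I\le m$. For LBND take $Z=\beta=1$ and $m=N$, so that $W=I$. In all cases $Z\ge1$. We estimate the single quantity
\[
G(d)=\E\min\{d,W/s\},
\]
which is defined for all real $d\ge1$.

\subsection{Main Result}

\begin{table*}[t]
\centering
\renewcommand{\arraystretch}{1.45}
\caption{The entries of \cite[Table~I]{jin}, with equal formulas merged. The two marked $\dagger$ are stated there with $\Theta$.}
\label{tab:main}
\begin{tabular}{|l|c|l|}\hline
Policy & Range & Entry\\ \hline\hline
URP & $\alpha>0$ & $\Theta(\min\{d,N/s\})$\\ \hline
PPP & $\alpha>1$ & $O(\min\{(sd)^{1/\alpha},N\}/s)$\\
 & $\alpha=1$ & $O(\min\{d,N/s\})$ \quad$\dagger$\\
 & $\alpha<1$ & $\Theta(\min\{d,N/s\})$\\ \hline
LBND & $\alpha>2$ & $\Theta(1)$\\
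 & $\alpha=2$ & $\Theta(\log(\min\{sd,N\})/s)$\\
 & $1<\alpha<2$ & $\Theta(\min\{sd,N\}^{2-\alpha}/s)$\\
 & $\alpha=1$ & $O(\min\{d,N/(s\log N)\})$ \quad$\dagger$\\
 & $\alpha<1$ & $\Theta(\min\{d,N/s\})$\\ \hline
TPP, and & $\alpha>2$ & $\Theta(1)$\\
TPP-C with $s\bar d\ge N$ & $\alpha=2$ & $O(\min\{d,\ (\log^2N)/s,\ (\log N)\log(sd)/s\})$\\
 & $1<\alpha<2$ & $O(\min\{d,\ N^{2-\alpha}/s,\ N^{(2-\alpha)(\alpha-1)/\alpha}(sd)^{2/\alpha-1}/s\})$\\
 & $\alpha=1$ & $O(\min\{d,N/(s\log N)\})$\\
 & $\alpha<1$ & $O(\min\{d,N/s\})$\\ \hline
TPP-C with $s\bar d<N$ & $\alpha>2$ & $O(d/(s\bar d)^{\alpha-1})$\\
 & $\alpha=2$ & $O(\max\{\log^2\bar d,\ d/\bar d\}/s)$\\
 & $1<\alpha<2$ & $O((s\bar d)^{1-\alpha}\max\{\bar d,d\})$\\
 & $\alpha=1$ & $O(\max\{\bar d/\log N,\ d\})$\\
 & $\alpha<1$ & $O(\max\{\bar d\,(s\bar d/N)^{1-\alpha},\ d\})$\\ \hline
TPP-C-AVG & $\alpha>2$ & $\Theta(1)$\\
 & $\alpha=2$ & $O(\log^2(\min\{s\bar d,N\})/s)$\\
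 & $1<\alpha<2$ & $O(\min\{s\bar d,N\}^{2-\alpha}/s)$\\
 & $\alpha=1$ & $O(\min\{\bar d,N/(s\log N)\})$\\
 & $\alpha<1$ & $O(\min\{\bar d,N/s\})$\\ \hline
\end{tabular}
\end{table*}

\begin{theorem}[Theorem~4.1 of \cite{jin}, corrected]\label{thm:main}
Fix $\alpha>0$. Uniformly in $1\le s\le N$ and $d,\bar d\ge1$, we have $\Delta(d)=O(1+E)$ for each entry $O(E)$ of Table~\ref{tab:main}, and $\Delta(d)=\Theta(1+E)$ for each entry $\Theta(E)$. The TPP-C-AVG entries hold in the same sense for the average delay $\Delta$ of TPP-C.
\end{theorem}

\smallskip
Three remarks precede the proof.
\begin{compactenum}[\em (a)]
\item The added $1$ changes nothing when $E$ is bounded away from zero, and it is necessary otherwise. For example, the TPP-C entry is $1/d$ when $\alpha=3$, $s=1$ and $d=\bar d<N$.
\item The entries marked $\dagger$ cannot be strengthened to $\Theta$; see Section~\ref{sec:exact}.
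\item The fractional powers of $d$ have a common origin. The exponents $2-\alpha$ for LBND, $1/\alpha$ for PPP and $2/\alpha-1$ for TPP all equal $1-\gamma$, where $\gamma=(\alpha-1)/\beta$ is the tail exponent of $I^\beta$.
\end{compactenum}

\subsection{Proof of Theorem~\ref{thm:main}}

For $a>0$ let $F_a(x)=\int_0^x\min\{1,u^{-a}\}\,du$. By integration and the integral test, for $x\ge1$ both $F_a(x)$ and $H_a(x)$ have order
\begin{equation}\label{eq:orders}
1\ \ (a>1),\qquad \log x\ \ (a=1),\qquad x^{1-a}\ \ (a<1).
\end{equation}
For $H_a$ this includes $a\le0$. Since $F_a(x)=x$ for $x\le1$, the upper bounds on $F_a$ with $a\ne1$ hold for all $x>0$.

\smallskip
\begin{lemma}\label{lem:reduce}
Each of the five policies satisfies
\[
\max\{1,\ \E\min\{d,I/s\}\}\le\Delta(d)\le1+G(d)
\]
and $\Delta\le1+G(\bar d)$.
\end{lemma}

\head{Proof.}
For $0\le l<d$, the first $l$ caches hold at most $ls$ contents. As $p_i$ is decreasing, $\Prob(D>l)\ge\Prob(I>ls)$. Summing over $l$ gives $\Delta(d)\ge\E\min\{d,\lceil I/s\rceil\}$, and hence the lower bound.

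The upper bound for LBND follows from $\lceil I/s\rceil\le1+I/s$. For the other policies, note that for $q\in[0,1]$ and integer $k\ge1$,
\begin{equation}\label{eq:bern}
(1-q)^k(1+kq)\le(1-q^2)^k\le1 .
\end{equation}
With \eqref{eq:hit} this gives $1/h_i\le1+1/(sq_i)$ for $i\le m$. Now use $\xi_i(d)\le\min\{d,1/h_i\}$. Finally, $G$ is concave, so the bound on $\Delta$ follows from Jensen's inequality. \done

\begin{lemma}\label{lem:tail}
Let $\alpha>1$. For any of the policies other than URP, put $\gamma=(\alpha-1)/\beta$ and $x=\min\{sd/Z,m^\beta\}$. Then
\begin{equation}\label{eq:master}
G(d)=\Theta\Big(\frac{ZF_\gamma(x)}{s}+d\,\Prob(I>m)\Big).
\end{equation}
\end{lemma}

\head{Proof.}
Compare $\min\{d,W/s\}$ with
\[
(Z/s)\min\{I^\beta,x\}+d\,\mathbf 1_{\{I>m\}}.
\]
They are equal if $I\le m$. Otherwise the first is $d$ and the second lies in $[d,2d]$. So it suffices to show that $\E\min\{I^\beta,x\}=\Theta(F_\gamma(x))$.

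Since $\alpha>1$, we have $K=\Theta(1)$ and
\begin{equation}\label{eq:tail}
\Prob(I>y)=O(y^{1-\alpha}),\qquad y>0 .
\end{equation}
Thus $\Prob(I^\beta>u)=O(\min\{1,u^{-\gamma}\})$, and integrating over $0<u<x$ gives the upper bound.

For the lower bound, if $x\le1$ then the expectation is $x=F_\gamma(x)$. If $x>1$, the ranks $i\le x^{1/\beta}\le N$ alone contribute $KH_{\alpha-\beta}(x^{1/\beta})$. This has the order of $F_\gamma(x)$ by \eqref{eq:orders}, because $1-(\alpha-\beta)=\beta(1-\gamma)$. \done

We now read off the table, using Lemma~\ref{lem:reduce} and $1\le D\le d$ throughout. URP is left to the second part.

\head{Proof for $\alpha>1$.}
The last term of \eqref{eq:master} vanishes when $m=N$. For LBND, $\gamma=\alpha-1$, and the two sides of Lemma~\ref{lem:reduce} agree within a factor of two. Hence
\[
\Delta(d)=\Theta\big(1+F_{\alpha-1}(\min\{sd,N\})/s\big),
\]
which is the claim by \eqref{eq:orders}. For PPP, $Z=\Theta(1)$ and $1-\gamma=1/\alpha$, so $G(d)=O(\min\{sd,N^\alpha\}^{1/\alpha}/s)$.

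For TPP and TPP-C, $Z=H_{\alpha/2}(m)$ and $\gamma=2-2/\alpha$. By \eqref{eq:orders}, $ZF_\gamma(x)$ is at most a constant times
\begin{equation}\label{eq:tilt}
\begin{cases}
1,&\alpha>2,\\
\log m\cdot\log\min\{sd,m\},&\alpha=2,\\
\min\{m^{2-\alpha},\,m^{\frac{(2-\alpha)(\alpha-1)}{\alpha}}(sd)^{\frac2\alpha-1}\},&\alpha<2.
\end{cases}
\end{equation}
The last line is $Zx^{1-\gamma}=\min\{Zm^{1-\alpha/2},Z^\gamma(sd)^{1-\gamma}\}$ with $Z=\Theta(m^{1-\alpha/2})$. This gives the three remaining blocks of the table.
\begin{compactitem}
\item For TPP, set $m=N$.
\item For TPP-C with $s\bar d<N$, we have $m=\Theta(s\bar d)$, and the last term of \eqref{eq:master} is $O(d(s\bar d)^{1-\alpha})$ by \eqref{eq:tail}. At $\alpha=2$, also use $\log^2(s\bar d)=O(s+\log^2\bar d)$.
\item For TPP-C-AVG, set $d=\bar d$. The last term of \eqref{eq:master} is then either zero or $O(m^{2-\alpha}/s)$, which is within the stated bounds.
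\end{compactitem}

\head{Proof for $\alpha\le1$, and for URP.}
For upper bounds we use $G(d)\le\min\{d,\E W/s\}$. Under URP and PPP, $\E W=N$ for every $\alpha$. Under TPP and LBND, $\E W$ equals $KH_{\alpha/2}(N)^2$ and $KH_{\alpha-1}(N)$, respectively. By \eqref{eq:orders}, both have order $KN^{2-\alpha}$, that is, $N/\log N$ if $\alpha=1$ and $N$ if $\alpha<1$.

The entries for TPP-C with $s\bar d<N$ are at least $d$, so they hold trivially. For TPP-C-AVG, we claim that $G(\bar d)$ is no larger under TPP-C than under TPP. For a retained rank, cutting can only decrease $Z$. For a discarded rank $i>s\bar d$, TPP already has $1/q_i\ge i>s\bar d$, since $q$ is decreasing. Such a rank therefore contributes $p_i\bar d$ under both policies.

For lower bounds, let $\alpha<1$. We have just seen that $\E I=\Theta(N)$, so every policy satisfies
\begin{align*}
\Delta(d)\ge\E\min\{d,I/s\}&\ge\frac{\E I}{N}\min\{d,N/s\}\\
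&=\Omega(\min\{d,N/s\}).
\end{align*}
Under URP all contents have the same mean delay, so $\Delta(d)$ does not depend on $\alpha$. Its lower bound at $\alpha=1/2$ thus holds for every $\alpha$. This proves Theorem~\ref{thm:main}. \done

\subsection{Exact Orders and the Case $\alpha=1$}\label{sec:exact}

It remains to justify the two daggers. Put $\varphi(y)=\sum_{i=1}^N\min\{1,y/i\}$. Then $\varphi(y)=yH_1(N)$ for $y\le1$ and $\varphi(y)=N$ for $y\ge N$. In between, comparison with $\int_0^N\min\{1,y/u\}\,du$ gives
\begin{equation}\label{eq:phi}
\varphi(y)=\Theta(y\log(N/y)),\qquad 1\le y\le N .
\end{equation}

\begin{proposition}\label{prop:exact}
Under LBND, and under the random policies with replacement, $\Delta(d)=\Theta(1+G(d))$. In particular, at $\alpha=1$,
\[
\Delta(d)=\begin{cases}
\Theta(1+K\varphi(sd)/s)&\text{for LBND},\\
\Theta(1+\varphi(Ksd)/s)&\text{for PPP with replacement}.
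\end{cases}
\]
The lower bounds stated in \cite{jin} for LBND and PPP at $\alpha=1$ are false, whichever sampling rule is used.
\end{proposition}

\head{Proof.}
Lemma~\ref{lem:reduce} gives the first claim for LBND, and the upper bound for the other policies. With replacement, $h_i\le sq_i$ for $i\le m$, so \eqref{eq:xi} and \eqref{eq:bern} give
\[
\xi_i(d)=\frac{1-(1-h_i)^d}{h_i}\ge\frac{d}{1+dh_i}\ge\frac12\min\Big\{d,\frac1{sq_i}\Big\}.
\]
For $i>m$ we have $\xi_i(d)=d$. Hence $\Delta(d)\ge\max\{1,G(d)/2\}$. At $\alpha=1$, substituting $W=I$ and $W=I/K$ into $G$ yields the two formulas.

Now take $s=1$, where the two sampling rules coincide, and $d=\lceil N/\ln N\rceil$ with $N\to\infty$. Both marked entries have order $d$. But $K=\Theta(1/\log N)$, so by \eqref{eq:phi} both delays are
\[
\Theta\Big(d\,\frac{\log\log N}{\log N}\Big)=o(d).
\]
This disproves both lower bounds. \done

The two printed lower bounds do hold when $sd\le N^{1-\varepsilon}$ for a fixed $\varepsilon>0$. There \eqref{eq:phi} gives $K\varphi(sd)/s=\Omega(\varepsilon d)$, and by Lemma~\ref{lem:reduce} this bounds the delay of every policy from below. For $\alpha>1$, Proposition~\ref{prop:exact} and \eqref{eq:master} also give the exact orders of PPP, TPP and TPP-C with replacement.

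\section{Heterogeneous Per-node Cache Size}\label{sec:hetero}

\subsection{Model}

Consider shortest-path routing on an $(r+1)$-regular tree with $r\ge2$. The tree has $n$ nodes in layers $0,\dots,L$, where $L\ge1$, and the total cache budget is $B\ge n$. The Black or White (BoW) sizing policy of \cite{jin} gives no storage to the last $\ell$ layers (white nodes). It shares the budget equally among the other nodes (black nodes), up to size $N$ each. Put $X=\min\{\log_rn,N\}$, where $\log_r$ is the ordinary logarithm to base $r$.

\subsection{Main Result}

\begin{theorem}[Heterogeneous bounds of \cite{jin}]\label{thm:tree}
In this setting there is a choice of $\ell$ for which TPP-C and LBND satisfy
\[
\Delta=\begin{cases}
\Theta(1),&\alpha>2,\\
O(1+\log_r(1+\log_rX)),&\alpha=2,\\
O(1+\log_rX),&1<\alpha<2,\\
O(1+\log_r\min\{n,N\}),&\alpha\le1.
\end{cases}
\]
\end{theorem}

\smallskip
For fixed $r$, the homogeneous bounds listed beside these in \cite[Table~III]{jin} are Theorem~\ref{thm:main} with $s=\Theta(1)$ and distances $O(\log_rn)$.

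\subsection{Proof of Theorem~\ref{thm:tree}}

A route meets each layer at most twice, so it has at most $2\ell$ white nodes and $d\le2L+1\le3\log_rn$. Under TPP-C, the mean number of black nodes visited is at most the homogeneous delay at distance $d$, with $s$ the size of a black cache. Hence $\Delta\le2\ell+O(1+E)$, where $E$ is the TPP-C-AVG entry.

Since $\min\{s\bar d,N\}\le3sX$, Table~\ref{tab:main} shows that $E=O(1)$ once $s\ge\min\{\sigma,N\}$, where
\[
\sigma=1,\quad\log^2X,\quad X^{(2-\alpha)/(\alpha-1)},\quad N
\]
in the four ranges of $\alpha$, respectively. There are at most $n/r^\ell$ black nodes, so $s\ge\min\{r^\ell,N\}$.

Take $\ell=\min\{L,\lceil\log_r\sigma\rceil\}$. Then either $E=O(1)$, or $\ell=L$ and every delay is at most $2\ell+1$. In both cases $\Delta=O(1+\log_r\min\{n,\sigma\})$, which gives the stated bounds. At $\alpha=2$ we use $\log X\le r(1+\log_rX)$.

Finally, every initial segment of a route holds the most popular contents that fit in it under LBND. As in Lemma~\ref{lem:reduce}, its delay is therefore no larger than that of TPP-C. \done

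\section{Conclusion}

The delay bounds of \cite{jin} come from the truncated mean of a power of the requested rank. One tail integral and a few first moments prove them, once the first hop is counted, apart from two lower bounds at $\alpha=1$. The same truncated mean shows that those two fail by an unbounded factor.

\end{document}
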